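# Entropy Bounds the Number of Time Scales at Which a Markov Chain Is Nonreversible

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum walks can encode a nonreversible Markov kernel $P$ without its time reversal, through the flat discriminants $D_j$ of its powers. This approach needs the overlap $\langle\pi|D_j|\pi\rangle$ between the forward and backward dynamics to be close to 1. Before the mixing time, such closeness has been explained by assuming metastability. We show that it holds at most time scales for every lazy finite chain. The deficit $1-\langle\pi|D_j|\pi\rangle$, summed over all scales, is at most a universal multiple of the entropy $H(\pi)$, whatever the mixing time. Metastability is itself automatic: if little information is lost between times $j$ and $2j$, the chain is in local equilibrium on a partition, and its quantum walk reflects through the local equilibria. We also determine how many scales can be strongly nonreversible. The optimal constant in front of the entropy is 2. The corresponding constant is 3 for a fixed starting state, and 1 for a geometrically distributed number of steps.

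## Main

### 1. Introduction

Szegedy's quantum walk quadratically amplifies the spectral gap of a reversible Markov chain [1]. Claudon, Piquemal and Monmarché [2] extended the construction to nonreversible kernels whose time reversal $P^\star$ is unavailable. They run the chain for $j$ steps and transform the eigenvalues of the flat discriminant
$$D_j(x,y)=\sqrt{P^j(x,y)P^j(y,x)}.$$
The bias of the output is controlled by the ratio of $1-\langle\pi|D_j|\pi\rangle$ to a spectral gap. The same ratio enters the multistage algorithm of Drif [3].

The numerator measures how well two snapshots of the stationary chain, taken $j$ steps apart, reveal the direction of time. It is small once the chain has mixed. It is observed in [2] that it can be small much earlier, and this is proved under a hypothesis: the state space splits into regions where the chain quickly reaches a quasi-stationary distribution. We ask what remains true without that hypothesis.

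*At how many time scales can a Markov chain look nonreversible?*

We answer this question by:

- bounding $1-\langle\pi|D_j|\pi\rangle$ by a universal multiple of the information lost between times $j$ and $2j$;
- showing that a small information loss forces a decomposition into metastable regions;
- computing the optimal constants in the count of strongly nonreversible scales.

Hierarchies of metastable regions are known for families of chains on a fixed state space whose rates degenerate with a parameter [4, 5]. Our bounds concern a single arbitrary chain, and their constants do not depend on its size.

Finding a good scale by telescoping an entropy is a classical device [6]. It was recently used to compare forward and backward time averages for almost invariant measures [7]. Entropy increments bound distances between rows of a kernel in [8], and inverse theorems for small entropy growth are known on abelian groups [9]. The difficulty here is that $j$ is not averaged: a chain can rotate coherently for a very long time while its time averages are already symmetric. Our optimal constants therefore rest on pointwise renewal estimates. The strong renewal theorem [10, 11] gives such estimates asymptotically for regularly varying tails, whereas we need them uniformly over all lazy chains.

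### 2. Technical background

*a. Forward and backward laws.* Let $P$ be an ergodic kernel on a finite set $\mathbb S$, with stationary distribution $\pi$ and time reversal $P^\star(x,y)=\pi(y)P(y,x)/\pi(x)$. It is lazy if $P(x,x)\ge1/2$ for all $x$. We write $A_x=A(x,\cdot)$ for a row of a kernel and $|\nu\rangle=\sum_x\sqrt{\nu(x)}|x\rangle$ for a distribution. Define
$$o_j(x)=\langle P^j_x|(P^\star)^j_x\rangle,\qquad a_j=\langle\pi|D_j|\pi\rangle=\sum_x\pi(x)\,o_j(x).$$
The Hellinger distance and its $\pi$-average are given by
$$\rho(\nu,\nu')^2=1-\langle\nu|\nu'\rangle,\qquad \rho_\pi(A,B)^2=\sum_x\pi(x)\rho(A_x,B_x)^2 .$$
In particular, $1-a_j=\rho_\pi(P^j,(P^\star)^j)^2$.

*b. Scales and information.* The number of scales occupied by a set $J$ of positive integers is $w(J)=\sum_{j\in J}1/j$. Thus $[1,T]$ occupies about $\ln T$ scales. Let $H(\pi)=\sum_x\pi(x)\ln(1/\pi(x))$. For the stationary chain, let $I_j=I(X_0;X_j)\le H(\pi)$ be the mutual information, and put
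$$\Delta_j=I_j-I_{2j}.$$

*c. Local equilibria and quantum walks.* Consider a partition of $\mathbb S$ into sets $W$, which we call wells, and let $\pi_W=\pi(\cdot\,|W)$. The local equilibrium kernel $\mathcal E$ has rows $\mathcal E_x=\pi_W$ for $x\in W$. Its flat discriminant is the projector $\Pi=\sum_W|\pi_W\rangle\langle\pi_W|$.

As in [2], let $\square_A|x\rangle=|x\rangle|A_x\rangle$ and let $S$ swap the two registers. With $\square=\square_{P^j}$, we have $\square^\dagger S\square=D_j$. The qubitized walk is $\mathcal W=RS$, where $R=2\square\square^\dagger-1$ is the Szegedy operator of $P^j$, which we treat as given.

### 3. The flat discriminant when little information is lost

Our first result compares $a_j$ with $\Delta_j$ at each time. All proofs are in the Methods.

**Theorem 1.** *Let $P$ be lazy and ergodic, and let $j\ge1$. Then*
$$1-\langle\pi|D_j|\pi\rangle\le10^4\,\Delta_j .$$
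*Moreover, $\mathbb S$ has a partition into wells such that $\rho_\pi(P^j,\mathcal E)^2\le10^6\Delta_j$.*

The constants are not optimized. Laziness cannot be dropped: a walk on a directed triangle that moves with probability $1-p$ has $a_j\approx0$ for two thirds of the times $j\ll1/p$, while $\Delta_j\approx0$.

The losses $\Delta_j$ telescope, which gives a bound over all scales.

**Corollary 1.** *For every lazy ergodic kernel and every $j_0\ge1$,*
$$\sum_{j\ge j_0}\frac{1-\langle\pi|D_j|\pi\rangle}{j}\le10^4\,I_{j_0}\le10^4\,H(\pi).$$
*In particular, a chain on $N$ states has $a_j\ge1-\epsilon$ for some $j\le N^{10^4/\epsilon}$. The order $1/\epsilon$ of this exponent is optimal.*

The bound by $I_{j_0}$ matters in high dimension. Once the fast variables have relaxed, only the information carried by the slow ones is counted.

The partition also identifies what the quantum walk does before the chain has mixed.

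**Corollary 2.** *Let $\Pi$ be the projector associated with the partition of Theorem 1. If $|\psi(x)|^2\le\omega\,\pi(x)$ for all $x$, then*
$$\big\|\mathcal W^2\square\psi-\square(2\Pi-1)\psi\big\|^2=\mathcal O(\omega\Delta_j),$$
*with a universal constant. If $j$ is uniform in $\{j_0,2j_0,\dots,2^{\ell-1}j_0\}$, the mean of $\Delta_j$ is at most $I_{j_0}/\ell$.*

At a random scale, two steps of the quantum walk therefore approximately reflect such states through the span of the local equilibria. The wells need not be known.

### 4. The number of strongly nonreversible scales

We now count the scales at which the forward and backward laws are almost disjoint.

**Theorem 2.** *For every $\eta>0$ there exists $\delta>0$ such that every lazy ergodic kernel satisfies:*

*(a)* $\ w\{j:\langle\pi|D_j|\pi\rangle<\delta\}\le(2+\eta)\,H(\pi)$;

*(b)* $\ w\{j:o_j(x)<\delta\}\le(3+\eta)\ln(1/\pi(x))$ *for every $x\in\mathbb S$.*

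*For every $\delta>0$, (a) fails with any constant smaller than 2, and (b) fails with any constant smaller than 3.*

The constant 2 is approached by the lazy directed cycle on $N$ states, whose phase survives for about $N^2$ steps. For the constant 3, give one site $x$ of the cycle a holding time $\sqrt N$. The phase survives just as long, so the direction of time is visible from $\sqrt N$ to $N^2$. This is a ratio $N^{3/2}$, while $1/\pi(x)$ has dropped to order $\sqrt N$. Part (a) shows that typical states cannot all behave like this slow site.

Randomizing the number of steps erases the phase and lowers the constant.

**Proposition 1.** *Let $P$ be ergodic, and let $G_t=(1+t(1-P))^{-1}$ be the kernel that takes a geometric number of steps of mean $t$. For every $x$,*
$$\int_0^\infty\Big(1-\langle G_t(x,\cdot)|G^\star_t(x,\cdot)\rangle\Big)\frac{dt}{t}\le\ln\frac1{\pi(x)} .$$
*The constant 1 is optimal, also after averaging over $x\sim\pi$.*

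### 5. Discussion

*a. Summary.* The number of time scales at which a lazy chain looks nonreversible is bounded by a multiple of its entropy, however slowly it mixes. At all but $\mathcal O(H(\pi)/\epsilon)$ dyadic times, it is within squared distance $\epsilon$ of local equilibrium.

These results do not imply a quantum speedup for every chain. The full condition of [2] is $1-a_j\ll\gamma(Q_j)$, where $\gamma(Q_j)$ is the spectral gap of $D_j$ relative to its top eigenvalue. That condition can fail until the order of the mixing time. For a walk on a directed triangle that moves with probability $p$, the matrix $P^j$ is circulant with entries $(p_0,p_1,p_2)$. When $jp\to0$,
$$1-a_j=(\sqrt{p_1}-\sqrt{p_2})^2\sim jp,\qquad \gamma(Q_j)\le3\sqrt{p_1p_2}/a_j=\mathcal O\big((jp)^{3/2}\big).$$

*b. Research directions.* We do not know whether Corollary 1 holds with the constant 2, which Theorem 2 shows would be the best possible. It would also be useful to extend Theorem 1 to kinetic Langevin dynamics and to bound $\Delta_j$ there.

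## Methods

### a. Information loss and Hellinger distance

We use standard properties of $\rho$. It is a metric, and it contracts when the same kernel is applied to both arguments. Its square is convex, is at most the total variation distance, and is at most half the relative entropy. Since $\rho_\pi(A,B)$ is the Hellinger distance between the laws $\pi(x)A(x,y)$ and $\pi(x)B(x,y)$, we have $\rho_\pi(A^\star,B^\star)=\rho_\pi(A,B)$ for kernels preserving $\pi$.

The increments $I_k-I_{k+1}=I(X_1;X_{k+1}|X_0)$ are nonnegative, and nonincreasing by data processing. With $M=P^j(P^\star)^j$, the stationary chain satisfies
$$\mathbb E\,\rho(P^j_{X_s},P^{s+j}_{X_0})^2\le\tfrac12(I_j-I_{s+j}),\tag{1}$$
$$\rho_\pi(P^s,P^sM)^2\le\tfrac12(I_s-I_{s+j}).\tag{2}$$
In (1), the mean relative entropy of the two rows is $I(X_s;X_{s+j}|X_0)=I_j-I_{s+j}$. For (2), compare the law of $(X_0,X_s,X_{s+j})$ with the version in which $X_0$ and $X_s$ are independent given $X_{s+j}$. Their relative entropy is $I(X_0;X_s|X_{s+j})=I_s-I_{s+j}$. Their marginals on the first two coordinates are $\pi(x)P^s(x,y)$ and $\pi(x)P^sM(x,y)$.

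The next lemma says that two distributions, each recoverable from one of its own samples, are either close or far apart.

**Lemma 1.** *Let $M$ be any kernel and put $\chi(\nu)^2=\sum_y\nu(y)\rho(\nu,M_y)^2$. Call $\nu$ good if $\chi(\nu)^2\le1/40$. If $\nu,\nu'$ are good and $\rho(\nu,\nu')\le3/4$, then*
$$\rho(\nu,\nu')\le3/8\qquad\text{and}\qquad\rho(\nu,\nu')^2\le3\big(\chi(\nu)^2+\chi(\nu')^2\big).$$

**Proof.** Put $r=\rho(\nu,\nu')$. Multiply $r\le\rho(\nu,M_y)+\rho(\nu',M_y)$ by $\sqrt{\nu(y)\nu'(y)}$ and sum over $y$. By Cauchy–Schwarz,
$$r(1-r^2)\le\chi(\nu)+\chi(\nu')<0.32.$$
The left side is concave in $r$ and exceeds $0.32$ at both $3/8$ and $3/4$. Hence $r\le3/8$, and then $r\le\frac{64}{55}(\chi(\nu)+\chi(\nu'))$. **End of proof.**

**Proof of Theorem 1.** Write $\Delta=\Delta_j$, take $M=P^j(P^\star)^j$, and put $\chi_s(x)=\chi(P^s_x)$. Apply $(P^\star)^j$ to both rows in (1) and combine with (2). For $j\le s\le3j$, monotonicity of the increments gives
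$$\sum_x\pi(x)\chi_s(x)^2\le\Big(\sqrt{3\Delta/2}+\sqrt{\Delta/2}\Big)^2\le4\Delta.\tag{3}$$

*Step 1: the law barely moves between times $2j$ and $3j$.* Fix $x$ and write $\nu_s=P^s_x$. Call a time $s\in[j,3j]$ good if $\nu_s$ is good, and bad otherwise. Suppose that at most $j/4$ times are bad.

Choose $s_0\in[j,3j+1]$ minimizing $s-j-4\,\#\{\text{bad times in }[j,s)\}$. The minimum is at most 0, so $s_0\le2j$. By minimality, each interval $[s_0,s_0+k)$ of times at most $3j$ contains at most $\lfloor k/4\rfloor$ bad times. In particular $s_0$ is good.

We claim that $\rho(\nu_{s_0},\nu_{s_0+k})\le3/8$ whenever $s_0+k\le3j$ is good. We use induction on $k$, and by Lemma 1 it suffices to prove the bound $3/4$. For $k=1$, laziness gives $\nu P\ge\nu/2$, so $\rho(\nu,\nu P)^2\le1-2^{-1/2}<9/16$. For $k\ge2$, we have $2\lfloor k/4\rfloor<k-1$. As in Schnirelmann's pigeonhole argument, there is then $0<i<k$ with both $s_0+i$ and $s_0+k-i$ good. By contraction,
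$$\rho(\nu_{s_0},\nu_{s_0+k})\le\rho(\nu_{s_0},\nu_{s_0+i})+\rho(\nu_{s_0}P^i,\nu_{s_0+k-i}P^i)\le3/4,$$
which proves the claim.

It follows that
$$\rho(\nu_{2j},\nu_{3j})^2\le40\big(\chi_{2j}(x)^2+\chi_{3j}(x)^2\big).$$
Indeed, this is trivial if $2j$ or $3j$ is bad, and otherwise it follows from the claim and Lemma 1. By (3) and Markov's inequality, the states with more than $j/4$ bad times have mass at most $(4/j)(3j)(160\Delta)=1920\Delta$. Therefore
$$\rho_\pi(P^{2j},P^{3j})^2\le2240\,\Delta.$$

*Step 2: reversibility.* Applying $(P^\star)^j$ gives $\rho_\pi(P^jM,P^{2j}M)^2\le2240\Delta$. Using (2) at $s=j$ and $s=2j$, we obtain
$$\rho_\pi(P^j,P^{2j})\le(\sqrt{2240}+\sqrt2)\sqrt\Delta\le49\sqrt\Delta.\tag{4}$$
Applying $(P^\star)^j$ to (4) and using (2) again gives $\rho_\pi(P^j,M)\le50\sqrt\Delta$. Since $M^\star=M$, the same bound holds for $(P^\star)^j$. Hence $1-a_j\le(100\sqrt\Delta)^2$.

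*Step 3: the wells.* We now use Lemma 1 with $P^j$ in place of $M$. By (1) and (4),
$$\varepsilon:=\sum_x\pi(x)\chi(P^j_x)^2=\mathbb E\,\rho(P^j_{X_0},P^j_{X_j})^2\le2500\Delta.$$
The states whose row $P_x^j$ is not good have mass at most $40\varepsilon$, and we put them in one well. On the other states, $\rho(P^j_x,P^j_y)\le3/8$ is an equivalence relation by Lemma 1. Its classes are the remaining wells. Convexity and Lemma 1 give
$$\rho_\pi(P^j,\mathcal EP^j)^2\le\sum_{x,y}\pi(x)\mathcal E(x,y)\rho(P^j_x,P^j_y)^2\le6\varepsilon+40\varepsilon.$$
Since $\pi_WP^j\le\pi/\pi(W)$, the total variation distance between $\pi_WP^j$ and $\pi_W$ equals $\pi_WP^j(W^c)$. Thus $\rho_\pi(\mathcal EP^j,\mathcal E)^2$ is at most the probability that $X_0$ and $X_j$ lie in different wells. This is at most $80\varepsilon+(8/3)^2\varepsilon\le88\varepsilon$. Finally, $(\sqrt{46}+\sqrt{88})^2\cdot2500<10^6$. **End of proof.**

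### b. Consequences for the flat discriminants

**Proof of Corollary 1.** We have $\Delta_j=\sum_{j\le k<2j}(I_k-I_{k+1})$ and $\sum_{k/2<j\le k}1/j\le1$. Hence $\sum_{j\ge j_0}\Delta_j/j\le I_{j_0}$, which gives the inequality. The bound on the first time follows from $\sum_{j\le T}1/j>\ln T$.

For optimality, take $k$ disjoint directed cycles of length $100\ell$, with the uniform distribution. On the $i$-th cycle, move with probability $\ell^{1-i}/2$. For $\ell^{i-1}\le j\le\ell^i$, the number of moves on that cycle has mean in $[1/2,\ell/2]$. It is zero with probability at most $e^{-1/2}$, and it reaches half a turn with probability at most $0.01$. On that cycle, therefore,
$$o_j\le e^{-1/2}+0.01+2\sqrt{0.01}<0.82.$$
So $1-a_j>1/(6k)$ for all $j\le\ell^k$. By continuity, this persists after mixing in a small multiple of the lazy uniform kernel, which makes the chain ergodic. Take $k=\lfloor1/(6\epsilon)\rfloor$ and let $N=100k\ell\to\infty$. **End of proof.**

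**Proof of Corollary 2.** Put $\Gamma=\square-\square_{\mathcal E}$ and $r=\sqrt{2\omega}\,\rho_\pi(P^j,\mathcal E)$. The vector $\Pi\psi$ satisfies the same pointwise bound as $\psi$. Hence $\|\Gamma\psi\|\le r$ and $\|\Gamma\Pi\psi\|\le r$.

The component of $S\square_{\mathcal E}\psi=\sum_W|\pi_W\rangle\otimes\psi|_W$ with first register $x$ has norm at most $\sqrt{\omega\pi(x)}$. Hence $\|\Gamma^\dagger S\square_{\mathcal E}\psi\|\le r$. From $D_j-\Pi=\square^\dagger S\Gamma+\Gamma^\dagger S\square_{\mathcal E}$ we get $\|(D_j-\Pi)\psi\|\le2r$. Since $S$ fixes $\square_{\mathcal E}\Pi\psi$, we also have $\|(S-1)\square\Pi\psi\|\le2r$. Therefore
$$\mathcal W^2\square\psi-\square(2\Pi-1)\psi=2R\,(S\square D_j\psi-\square\Pi\psi)$$
has norm at most $8r$, and Theorem 1 applies. The last claim is a telescoping sum. **End of proof.**

### c. Return times

Fix a state $x$ of a lazy ergodic chain, and let $\xi$ be the first return time to $x$. Define
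$$u_k=P^k(x,x),\qquad m(t)=\mathbb E_x\min(\xi,t),\qquad m_0(t)=\mathbb E_x[\xi;\ \xi\le t].$$
The function $m$ is concave, $m(t)/t$ is nonincreasing, and $t\,\mathbb P_x(\xi>t)\le m(t)$. It increases from $m(1)=1$ to $1/\pi(x)$, by Kac's formula. Decomposing according to the last visit to $x$ gives $\sum_{k<n}u_k\,m(n-k)=n$. Applied at $2n$, this yields the classical bound [12]
$$\sum_{k<n}u_k\le\frac{2n}{m(n)}.\tag{5}$$

Fix $0<\alpha<1/2$. An integer $n\ge1$ is *regular* for $x$ if $m(s)\ge m(n)(s/n)^\alpha$ for all integers $1\le s\le n$. It is *$A$-smooth* for $x$ if $\sum_{k<n}u_k^2\le An/m(n)^2$.

We show that few scales are irregular, and that a regular, smooth time gives a lower bound on the overlap. The constants 3 and 2 then come from the ranges of $\alpha$ in which regularity implies smoothness.

**Lemma 2.** *We have*
$$\sum_{n\text{ irregular}}\ln\frac n{n-1}\le\frac1\alpha\ln\frac1{\pi(x)}.$$
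*If $n$ is regular and $b=\alpha/(1-\alpha)$, then $m_0(s)\ge\frac1{16}m(n)(s/n)^b$ for $1\le s\le n$.*

**Proof.** The first claim is a rising sun argument. The regular integers are the running minima of $m(n)n^{-\alpha}$, and they include 1. A maximal run $n_1<n\le n_2$ of irregular integers therefore satisfies $\alpha\ln(n_2/n_1)<\ln m(n_2)-\ln m(n_1)$. Sum over the runs.

For the second claim, define $r\le s$ by $(r/n)^{1-\alpha}=s/(4n)$. Then $r/s=\frac14(r/n)^\alpha$ and $(r/n)^\alpha\ge\frac14(s/n)^b$. If $r\ge1$, regularity at $\lfloor r\rfloor$ gives $m(r)\ge\frac12m(n)(r/n)^\alpha$. Hence
$$m_0(s)\ge m(r)-r\,\mathbb P_x(\xi>s)\ge m(r)-\frac rs\,m(n)\ge\tfrac14m(n)(r/n)^\alpha.$$
If $r<1$, laziness gives $m_0(s)\ge\frac12\ge\frac12m(n)n^{-\alpha}$, which is stronger. **End of proof.**

**Lemma 3.** *For every $A\ge1$ there are an integer $K$ and $\delta>0$ with the following property. If $n$ is regular and $A$-smooth for $x$, then $o_j(x)\ge\delta$ for all $K(n-1)<j\le Kn$.*

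**Proof.** Constants in this proof depend only on $A$. Since $o_j(x)\ge u_j\ge2^{-j}$, we may assume that $n$ exceeds a large constant. Write $m=m(n)$.

*Step 1: a dense set of likely return times.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$. Put $\ell=\lceil n/(2m)\rceil\le2n/m$ and
$$v_k=\sum_{0\le i<\ell}\mathbb P(\xi_1+\dots+\xi_i=k)\le u_k.$$
For $i<\ell$, Markov's inequality for the truncated variables gives $\mathbb P(\xi_1+\dots+\xi_i\ge n)\le im/n\le1/2$. Hence $\sum_{k<n}v_k\ge n/(4m)$. By smoothness and Cauchy–Schwarz, the set $V=\{0\le k<n:v_k\ge1/(8m)\}$ has $|V|\ge n/(64A)$.

Let $Y$ be uniform on $V$, so that $v_k\ge\ell\,\mathbb P(Y=k)/(1024A)$. Let $Z$ be the sum of $Y$ and an independent fair bit. At most $\ell^{p-1}$ integer tuples in $[0,\ell)^p$ have a given sum, so the $p$-fold convolution satisfies $v^{*p}\le\ell^{p-1}u$. Laziness gives $u_k\ge2^{-p}u_{k-i}$ for $0\le i\le\min(p,k)$. For independent copies of $Z$, it follows that
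$$u_k\ge\ell\,(2048A)^{-p}\,\mathbb P(Z_1+\dots+Z_p=k).\tag{6}$$

*Step 2: a uniform local limit theorem.* The characteristic function of $Z$ satisfies, on the circle,
$$|\varphi(\theta)|\le\exp\big(-c\min(1,n^2\theta^2)\big).\tag{7}$$
To see this, put $c_1=1/(896A)$. For $|\theta|\ge c_1$, the fair bit gives (7). For $0<\theta<c_1$, put $\zeta=c_1\min(1,n\theta)$ and fix $y'$. The number of integers $y\in[0,n)$ for which the angle $\theta(y-y')$ is within $\zeta$ of zero is at most
$$(n\theta/6+2)(2\zeta/\theta+1)\le5c_1n+2\le|V|/2.$$
With $Y'$ an independent copy of $Y$, we get $1-|\varphi(\theta)|^2\ge\mathbb E[1-\cos\theta(Y-Y')]\ge(1-\cos\zeta)/2$. This proves (7).

The standard deviation $\varsigma$ of $Z$ lies in $[|V|/\sqrt{12},\,n]$, and $0\le Z\le n$. Apply Fourier inversion to $\varsigma\sqrt p\,\mathbb P(Z_1+\dots+Z_p=k)$. By Parseval's identity, the mean of $|\varphi|^2$ is at most $1/|V|$. The angles $|\theta|>1/n$ therefore contribute at most $64A\sqrt p\,e^{-c(p-2)}$. On the remaining angles, use Taylor's formula, with (7) as a dominating bound. Their contribution differs from the standard Gaussian density at $(k-p\mathbb EZ)/(\varsigma\sqrt p)$ by an error that tends to 0 as $p\to\infty$, uniformly in $n,V,k$. So there is an integer $p_0\ge1$ such that
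$$\mathbb P(Z_1+\dots+Z_p=k)\ge\frac1{4n\sqrt p}\qquad\text{if }p\ge p_0\text{ and }|k-p\mathbb EZ|\le n.$$
Take $K=4p_0$. For $Kn/4\le k\le Kn$, choose $p=\lceil k/\mathbb EZ\rceil$. Since $|V|/2\le\mathbb EZ\le n$, we have $p_0\le p\le128AK+1$. Then (6) gives $u_k\ge c'/m$ throughout this range.

*Step 3: reversing the last excursion.* Define
$$\lambda(y)=\mathbb E_x\big[\#\{0\le k<\xi:X_k=y\};\ \xi\le n\big],$$
a measure of mass $m_0(n)$. Decomposing according to the last visit to $x$ gives $P^j(x,y)\ge\lambda(y)\min_{j-n<k\le j}u_k$. A loop at $x$ has the same probability under $P$ as its reverse has under $P^\star$. So $\lambda$ and $u$ are the same for both kernels, and the same lower bound holds for $(P^\star)^j(x,y)$. For $K(n-1)<j\le Kn$, Step 2 and Lemma 2 give $o_j(x)\ge c'm_0(n)/m\ge c'/16$. **End of proof.**

Smoothness is checked in Fourier space. Let $F(z)=\mathbb E_xz^\xi$, so that $U(z)=\sum_ku_kz^k=1/(1-F(z))$. For a power of two $q$, let $\Theta_q$ be the set of angles with $1/(2q)<|\theta|\le1/q$, the upper bound being dropped when $q=1$. Given $n$, put
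$$d_q=\inf_{\theta\in\Theta_q}\big|1-F(e^{-1/n+\mathrm i\theta})\big|.$$
Laziness gives $\operatorname{Re}(1-F(z))\ge(1-\operatorname{Re}z)/2$. Hence, for a universal $c>0$,
$$d_q\ge c/q^2.\tag{8}$$

**Lemma 4.** *Let $c_0,\beta>0$. Suppose that every power of two $q\le n/2$ satisfies*
$$d_q\,m(q)\ge c_0\,\frac{m(n)^2}{n}\Big(\frac nq\Big)^\beta.\tag{9}$$
*Then $n$ is $A$-smooth, with $A$ depending only on $c_0$ and $\beta$.*

**Proof.** The case $n=1$ is trivial. Let $g(\theta)=\operatorname{Re}U(e^{-1/n+\mathrm i\theta})$, which is nonnegative because $|F|\le1$. With the normalized measure on the circle, Parseval's identity gives $\sum_{k<n}u_k^2\le2e^2\int g^2$.

For every $q\ge1$ we have $1-F(e^{-1/q})\ge m(q)/(2q)$. The Poisson kernel of radius $e^{-1/q}$ is at least $cq$ on $|\theta|\le4/q$. Its integral against $g$ is $U(e^{-1/n-1/q})\le2q/m(q)$. Therefore
$$\int_{|\theta|\le4/q}g\le\frac{C}{m(q)}.$$
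So $\Theta_q$ contributes at most $C/(d_qm(q))$ to $\int g^2$. By (9), these contributions are bounded by a geometric series with sum $\mathcal O(n/m(n)^2)$. The remaining angles satisfy $|\theta|\le2/n$. There $g\le U(e^{-1/n})\le2n/m(n)$, so they contribute at most $2Cn/m(n)^2$. **End of proof.**

### d. A fixed starting state

**Proof of Theorem 2(b).** Choose $\alpha=1/(3+\eta)$, so that $b<1/2$, and let $n$ be regular. Let $2\le q\le n/2$ and $z=e^{-1/n+\mathrm i\theta}$ with $\theta\in\Theta_q$. By symmetry, assume $\theta>0$. Write $d=|1-F(z)|$.

For $k\le q$ we have $\operatorname{Im}z^k\ge k/(8q)$. For every $k$ we have $(\operatorname{Im}z^k)^2\le2(1-\operatorname{Re}z^k)$. Split $\operatorname{Im}F(z)$ according to whether $\xi\le q$, and apply Cauchy–Schwarz to the part $\xi>q$. This gives
$$\frac{m_0(q)}{8q}\le d+\sqrt{2d\,\mathbb P_x(\xi>q)}\le d+\sqrt{\frac{2d\,m(q)}q}.$$
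Hence $d_q\,m(q)\ge c\,m_0(q)^2/q$. By (8), this also holds for $q=1$. Lemma 2 now gives (9) with $\beta=1-2b>0$.

Every regular $n$ is therefore $A$-smooth, with $A$ depending only on $\eta$. By Lemma 3, $o_j(x)<\delta$ can occur only in blocks $K(n-1)<j\le Kn$ with $n$ irregular. Such a block occupies at most $\ln\frac n{n-1}$ scales, and Lemma 2 concludes. **End of proof.**

### e. Typical starting states

The previous proof uses only the randomness of the time spent near $x$. To reach $\alpha<1/2$, we also use the randomness accumulated at the other states visited. The intuition is that of Aldous and Shepp [13]: a Markov chain with few stages is an imprecise clock.

Put $\sigma=\alpha+1/2<1$ and fix an integer $L$ with $L^{1-\sigma}\ge4$. For a power $s$ of $L$, define
$$B_s=\big\{y:\ \mathbb P_y\big(X_k=y\text{ for some }s\le k\le(L+1)s\big)\ge1/2\big\}.$$
By laziness, $B_1=\mathbb S$. Moreover,
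$$m(Ls)\le L^\sigma m(s)\ \Longrightarrow\ x\in B_s.\tag{10}$$
Indeed, by (5), the probability of no visit to $x$ in this window is at most $\mathbb P_x(\xi>Ls)\sum_{k<s}u_k\le2L^{\sigma-1}\le1/2$.

**Lemma 5.** *Let $q$ be a power of two with $Ls\le q\le n/2$. If $\mathbb E_x\sum_{k<q}1_{B_s}(X_k)\ge\zeta q$, then $d_q\ge c\,\zeta s\,m(q)/q^2$, where $c>0$ depends only on $L$.*

**Proof.** Let $z=e^{-1/n+\mathrm i\theta}$ with $\theta\in\Theta_q$, and let $d=|1-F(z)|$. We may assume $d\le\zeta m(q)/(16q)$, since otherwise the bound holds. In particular $d\le m(s)/s$.

Let $f(y)=\mathbb E_yz^T$, where $T\ge0$ is the hitting time of $x$. Then $f-zPf=(1-F(z))1_x$, so
$$z^kf(X_k)+(1-F(z))\sum_{i<k}z^i1_{X_i=x}$$
is a martingale, with increments $z^{k+1}(f(X_{k+1})-Pf(X_k))$. Under $\mathbb P_\pi$, each increment has second moment at most
$$\|f\|_{L^2(\pi)}^2-\|zPf\|_{L^2(\pi)}^2=\pi(x)(1-|F(z)|^2)\le2\pi(x)d.$$
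Put $h=(L+1)s\le2q$. By (5), the number of visits to $x$ before time $h$ has second moment at most $2h\pi(x)\sum_{k<h}u_k\le4\pi(x)h^2/m(s)$. Doob's inequality and $d\le m(s)/s$ now give
$$\mathbb E_\pi\max_{k\le h}|z^kf(X_k)-f(X_0)|^2\le C\pi(x)\,d\,s.$$

If $X_0=y\in B_s$, then with probability at least $1/2$ we have $X_k=y$ for some $k\in[s,h]$. For such $k$ we have $s/(2q)\le k|\theta|\le2$ and $k\le n$, so $|1-z^k|\ge cs/q$. The maximum above is then at least $c^2(s/q)^2|f(y)|^2$. Consequently,
$$d\ge\frac{c's}{q^2}\sum_{y\in B_s}\frac{\pi(y)}{\pi(x)}|f(y)|^2=\frac{c's}{q^2}\,\mathbb E_x\sum_{k<\xi}1_{B_s}(X_k)|f(X_k)|^2,\tag{11}$$
where the equality is the excursion formula for $\pi$.

For $k\ge1$, on the event $k<\xi$, we have $z^kf(X_k)=\mathbb E_x[z^\xi\,|\,X_0,\dots,X_k]$. Hence
$$\mathbb E_x\big[|1-z^kf(X_k)|^2;\ k<\xi\big]\le\mathbb E_x|1-z^\xi|^2\le2d,$$
and this is trivial for $k=0$. Put $m'=\mathbb E_x\sum_{k<\min(\xi,q)}1_{B_s}(X_k)$. Since $|f|^2\ge\frac12-|1-z^kf|^2$, the expectation in (11) is at least $m'/2-2dq$. Decomposing the path into excursions and using (5) gives $\zeta q\le2qm'/m(q)$. The expectation is therefore at least $\zeta m(q)/4-\zeta m(q)/8$. **End of proof.**

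**Proof of Theorem 2(a).** Choose $\alpha<1/2$ and $0<\epsilon<1/2$ with $\alpha(1-2\epsilon)\ge1/(2+\eta)$. Constants now depend only on $\alpha$ and $\epsilon$.

*Step 1: most states satisfy the hypothesis of Lemma 5.* For every set $B$, integer $q\ge1$ and $\zeta>0$,
$$\pi\Big\{x\in B:\ \mathbb E_x\sum_{k<q}1_B(X_k)<\zeta q\Big\}\le4\zeta.\tag{12}$$
To see this, call a time $i$ sparse if $X_i\in B$ and $[i,i+q)$ contains at most $2\zeta q$ visits to $B$. All sparse times in $[0,q)$ lie in the window of the first one, so there are at most $2\zeta q$ of them. By stationarity, time 0 is sparse with probability at most $2\zeta$. From each state in (12), it is sparse with probability at least $1/2$, by Markov's inequality. This proves (12).

Fix $n$ and put $\kappa=(1-2\alpha)/4$. Call $x$ exceptional if it lies in the set (12) with $B=B_s$ and $\zeta=\zeta_0(s/n)^\kappa$, for some power $s$ of $L$ and some power of two $q\in[s,n]$. The exceptional states have mass at most
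$$4\zeta_0\sum_{s}\big(1+\log_2(n/s)\big)(s/n)^\kappa,$$
where $s$ runs over the powers of $L$ up to $n$. This is at most $\epsilon$ for a small constant $\zeta_0$.

*Step 2: regularity implies smoothness at the other states.* Let $n$ be regular for a nonexceptional state $x$, and let $q\le n/2$ be a power of two. We prove (9) with $\beta=2\kappa$. If $q<L$, it follows from (8) and $m(n)\le n^\alpha$.

Otherwise, let $s$ be the largest power of $L$ with $Ls\le q$ and $x\in B_s$. By (10), every larger power $s'\le q/L$ satisfies $m(Ls')>L^\sigma m(s')$. Together with regularity, this gives
$$m(q)\ge L^{-2}(q/s)^\sigma m(s)\ge L^{-2}m(n)\,(q/n)^\alpha(q/s)^{1/2}.$$
Thus $s\,m(q)^2\ge L^{-4}m(n)^2\,q\,(q/n)^{2\alpha}$. As $m(q)\le m(n)$, we also get $s/n\ge L^{-4}(q/n)^2$. Lemma 5 yields
$$d_q\,m(q)\ge c\,(s/n)^\kappa\,\frac{s\,m(q)^2}{q^2}\ge c'\,\frac{m(n)^2}{q}\Big(\frac qn\Big)^{2\alpha+2\kappa}=c'\,\frac{m(n)^2}n\Big(\frac nq\Big)^{2\kappa}.$$
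By Lemma 4, $n$ is $A$-smooth for $x$, with $A$ constant.

*Step 3: counting.* Take $K$ and $\delta$ from Lemma 3. Suppose that $n$ is regular for a set of states of mass at least $2\epsilon$. Lemma 3 then applies on a set of mass at least $\epsilon$, so $a_j\ge\epsilon\delta$ for $K(n-1)<j\le Kn$. Every other $n$ is irregular for a set of mass more than $1-2\epsilon$. Averaging Lemma 2 over $x\sim\pi$ gives
$$w\{j:a_j<\epsilon\delta\}\le\frac{H(\pi)}{\alpha(1-2\epsilon)}\le(2+\eta)H(\pi).$$
**End of proof.**

### f. Directed cycles

**Proof of optimality in Theorem 2.** Let $N\to\infty$ along even squares, and let $h\in\{2,\sqrt N\}$. On $\mathbb Z/N\mathbb Z$, move forward with probability $1/h$ from 0 and with probability $1/2$ from the other states, and stay in place otherwise. A lap takes mean time $\Lambda=2N+h-2$, and $\pi(0)=h/\Lambda$.

The time reversal is the image of the chain under $y\mapsto-y$. Hence $o_j(0)\le2\sqrt\epsilon$ whenever $P^j_0$ gives mass at least $1-\epsilon$ to one of the two open arcs between $0$ and $N/2$. This holds with $\epsilon=o(1)$, uniformly, on two sets of times.

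- For $h\ln N\le j<N/2$, the number of moves lies in $[1,N/2)$ with probability at least $1-1/N$.
- For $N\le j\le N^2/\ln N$, suppose that $j/\Lambda$ is at distance at least $(\ln N)^{-1/4}$ from $\frac12\mathbb Z$. The time $T_k$ of the $k$-th move has mean $k\Lambda/N+\mathcal O(h)$ and variance at most $3k+N$. With $i=\lfloor2j/\Lambda\rfloor$, Chebyshev's inequality gives $T_{iN/2+1}\le j<T_{(i+1)N/2}$ with probability $1-\mathcal O((\ln N)^{-1/2})$.

Together these times occupy $(2-o(1))\ln N-\ln h$ scales. For $h=2$, symmetry gives $a_j=o_j(0)$, and $H(\pi)=\ln N$, so the ratio tends to 2. For $h=\sqrt N$, we have $\ln(1/\pi(0))\sim\frac12\ln N$, so the ratio tends to 3. **End of proof.**

### g. Geometric times

**Proof of Proposition 1.** Let $g(t)=G_t(x,x)$, so that $g(0)=1$ and $g(\infty)=\pi(x)$. The strong Markov property at the hitting time of $x$ gives $G_t(y,x)\le g(t)$ and $G^\star_t(y,x)\le g(t)$. Therefore
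$$\sqrt{G_t(x,y)G_t^\star(x,y)}=\frac{\pi(y)}{\pi(x)}\sqrt{G_t^\star(y,x)G_t(y,x)}\ge\frac{G_t(x,y)G_t(y,x)}{g(t)}.$$
Sum over $y$ and use $t\,\partial_tG_t=G_t^2-G_t$. The overlap is then at least $1+tg'(t)/g(t)$, and integrating gives the inequality.

On the lazy directed cycle with $\ln N\le t\le N/\ln N$, the number of moves lies in $[1,N/2)$ with probability $1-o(1)$. The integral is therefore at least $(1-o(1))\ln N$ from every state. **End of proof.**
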